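# Stability of Multi-Agent Learning: An Elementary Proof of Convergence in Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hussain, Leonte, Belardinelli and Piliouras showed that Q-Learning dynamics converge to a unique equilibrium in any network game, once exploration exceeds a threshold set by the pairwise interactions and the maximum degree. We give a one-page proof of their theorem which uses only calculus. A single inequality yields existence of the equilibrium, its uniqueness and exponential convergence. No fixed point theorem, variational inequality or eigenvalue estimate is needed. Refining two estimates in the proof also halves the threshold and replaces the maximum degree by the spectral norm of the network. The resulting constant is optimal on every network.

## 1 Introduction

Agents who learn simultaneously need not settle down, and chaotic behaviour becomes more common as their number grows (Sanders et al., 2018). Hussain et al. (2023b) showed that a network can prevent this. If each agent plays only against its neighbours, then the exploration needed for convergence is controlled by the size of the largest neighbourhood, however large the population may be.

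Their proof has several layers. It perturbs the game by an entropy term and differentiates the pseudo-gradient of the perturbed game. It then bounds the spectrum of the resulting matrix, using Weyl's inequality and a lemma on norms of block matrices. This gives strong monotonicity. Existence and uniqueness of the equilibrium are then imported from the theory of variational inequalities, and convergence from Hussain et al. (2023a).

**Model and Contributions.** We prove the same theorem with arbitrary payoff matrices on each edge and a separate exploration rate for each agent. Our proof compares two joint strategies directly and obtains one inequality between them. Applied to two nearby points, this inequality produces an equilibrium. Applied to two equilibria, it shows that they coincide. Applied to the equilibrium and a trajectory, it gives convergence at an explicit rate. Beyond calculus, we use only the existence and continuation of solutions of a smooth ODE.

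As a by-product we obtain the bound in terms of the 2-norm of the network which Hussain et al. (2023b) conjectured, with the best possible constant.

**Related Work.** Relative entropy is a classical Lyapunov function for replicator dynamics (see Hofbauer & Sandholm, 2009). The closest argument to ours is that of Leonardos et al. (2021), who use it to prove exponential convergence of Q-Learning in weighted zero-sum network games. The derivative computed in our last step is their Lemma 4.2, which we rederive in one line. Gao & Pavel (2018, Theorem 1) showed that a common exploration rate can offset a bounded failure of monotonicity. The same balance underlies our inequality. Their proof uses Brouwer's theorem, the Hessian of log-sum-exp and the Baillon–Haddad theorem.

The equilibrium is usually obtained from a fixed point theorem (McKelvey & Palfrey, 1995), although it is well known that monotonicity offers other routes (Minty, 1962; Hofbauer & Sandholm, 2009). We obtain it by minimising the norm of a residual, a device borrowed from a textbook proof of the inverse function theorem (Spivak, 1965).

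Hussain et al. (2024) and Leonte et al. (2025) give conditions in terms of the 2-norm when every edge carries the same bimatrix game. Wang (2026) finds sharp thresholds for logit fixed points and logit adjustment. Those results either bound the whole interaction matrix or assume it to be symmetric, so they do not cover the theorem considered here. The entropy estimate behind our Corollary 3.3 appears in that work, as does a single-population form of our example in Section 4.

## 2 Preliminaries

Sections 2.1 and 2.2 recall the setting of Hussain et al. (2023b). Section 2.3 introduces the two objects used in the proof.

### 2.1 Game Model

There are agents $k=1,\dots,N$. Agent $k$ has $n_k$ actions and plays a probability vector $\mathbf x_k\in\mathbb R^{n_k}$. We write $\Delta$ for the set of joint strategies $\mathbf x=(\mathbf x_k)_k$, and $\Delta^\circ$ for those whose entries are all positive.

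The network is a set $\mathcal E$ of ordered pairs of agents which contains $(l,k)$ whenever it contains $(k,l)$. Its adjacency matrix $G$ is therefore symmetric. If $d_k$ is the number of neighbours of $k$, then $\|G\|_\infty=\max_k d_k$. Each $(k,l)\in\mathcal E$ carries a payoff matrix $A^{kl}$, and the vector of rewards to agent $k$ is the linear function

$$r_k(\mathbf x)=\sum_{l:\,(k,l)\in\mathcal E}A^{kl}\mathbf x_l .$$

**Definition 2.1 (Quantal Response Equilibrium).** Given exploration rates $T_1,\dots,T_N>0$, a point $\bar{\mathbf x}\in\Delta$ is a *Quantal Response Equilibrium* (QRE) if

$$\bar x_{ki}=\frac{\exp(r_{ki}(\bar{\mathbf x})/T_k)}{\sum_j\exp(r_{kj}(\bar{\mathbf x})/T_k)}\qquad\text{for all }k,i.$$

### 2.2 Learning Model

The *Q-Learning dynamics* (Sato & Crutchfield, 2003; Tuyls et al., 2006) are

$$\frac{\dot x_{ki}}{x_{ki}}=r_{ki}(\mathbf x)-\langle\mathbf x_k,r_k(\mathbf x)\rangle+T_k\sum_j x_{kj}\ln\frac{x_{kj}}{x_{ki}}. \tag{QLD}$$

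Their state space is $\Delta^\circ$, where the logarithms are defined and where all Boltzmann strategies lie.

### 2.3 Residuals and Relative Entropy

Logarithms of vectors are taken entrywise. Define the *residual* $f=(f_k)_k$ on $\Delta^\circ$ by

$$f_k(\mathbf x)=\Pi\big(r_k(\mathbf x)-T_k\ln\mathbf x_k\big),$$

where $\Pi$ subtracts from a vector the mean of its entries. Definition 2.1 says precisely that $\bar{\mathbf x}\in\Delta^\circ$ and that $r_{ki}(\bar{\mathbf x})-T_k\ln\bar x_{ki}$ does not depend on $i$. Hence *the QRE are exactly the zeros of $f$*. Since the subtracted means cancel, (QLD) reads

$$\frac{d}{dt}\ln x_{ki}=f_{ki}(\mathbf x)-\langle\mathbf x_k,f_k(\mathbf x)\rangle. \tag{1}$$

For $\mathbf x,\mathbf y\in\Delta^\circ$, the *relative entropy* is $D(\mathbf y\|\mathbf x)=\sum_{k,i}y_{ki}\ln(y_{ki}/x_{ki})$.

## 3 Convergence of Q-Learning in Network Games

The threshold depends on the payoffs through one number.

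**Definition 3.1 (Interaction Coefficient).** The *interaction coefficient* of the game is

$$\delta_S=\max_{(k,l)\in\mathcal E}\|A^{kl}+(A^{lk})^\top\|_2,$$

with $\delta_S=0$ if there are no edges.

The following is the main theorem of Hussain et al. (2023b), with a rate of convergence added.

**Theorem 3.2.** *Suppose that $T_k>\frac12\delta_S\|G\|_\infty$ for every agent $k$, and let*

$$\varepsilon=\min_k T_k-\tfrac12\delta_S\|G\|_\infty>0 .$$

*Then the game has exactly one QRE $\bar{\mathbf x}$. Every solution of (QLD) with $\mathbf x(0)\in\Delta^\circ$ exists for all $t\ge0$ and satisfies*

$$\|\mathbf x(t)-\bar{\mathbf x}\|_2^2\le 2e^{-\varepsilon t}D(\bar{\mathbf x}\|\mathbf x(0)). \tag{2}$$

Appendix A contains the complete proof. It rests on the inequality

$$\langle\mathbf x-\mathbf y,\,f(\mathbf x)-f(\mathbf y)\rangle\le-\varepsilon D(\mathbf y\|\mathbf x),$$

which comes from pairing the two directions of each edge and using $2ab\le a^2+b^2$. The inequality shows that, wherever $f\neq0$, a small step in the direction $f$ reduces $\|f\|_2$. A minimiser $\bar{\mathbf x}$ of $\|f\|_2$ is therefore a QRE. With $\mathbf y=\bar{\mathbf x}$, the left-hand side is the time derivative of $D(\bar{\mathbf x}\|\mathbf x)$ along (QLD), so this quantity decays exponentially.

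Two estimates in the proof can be tightened at little cost, which we do in Appendix B.

**Corollary 3.3.** *Theorem 3.2 remains true with $\frac12\delta_S\|G\|_\infty$ replaced throughout by $\frac14\delta_S\|G\|_2$.*

*Remark 3.4.* Hussain et al. (2024, condition (C3)) obtain the threshold $\frac12\delta_S\|G\|_2$ when all edges carry the same bimatrix game. Corollary 3.3 removes that assumption and halves the constant.

**Discussion.** The table shows what replaces each part of the original proof.

| Step | Hussain et al. (2023b) | Appendix A |
|---|---|---|
| Payoff bound | Norm lemma for block matrices | $2ab\le a^2+b^2$ on each edge |
| Entropy bound | Cited strong convexity | One scalar integral |
| Combining the bounds | Pseudo-Hessian and Weyl's inequality | Subtraction |
| Existence and uniqueness | Cited results on variational inequalities | Minimise $\lVert f\rVert_2$, compare two zeros |
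| Convergence | Cited theorem on monotone games | One differentiation |

One could already shorten the original proof with results from the literature. The shortest such route we know takes a QRE from Brouwer's theorem, and then combines the identity of Leonardos et al. (2021) with the block matrix lemma and Pinsker's inequality. Of these four ingredients we keep only the identity. Two one-line estimates replace the last two, and the inequality which they give also makes Brouwer's theorem unnecessary.

## 4 Examples

We now check by an exact calculation that the constant in Corollary 3.3 cannot be lowered. This section is not used in the proofs.

**Network Coordination Game.** Take any network with at least one edge, and any $\delta>0$. Give each agent two actions and set $A^{kl}=\frac\delta2I$ on every edge, so that $\delta_S=\delta$. Let all agents use the same rate $T$, where $0<T<\frac14\delta\|G\|_2$. In the variables $m_k=x_{k1}-x_{k2}$, the QRE are the fixed points of

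$$\Phi(\mathbf m)=\tanh(\beta G\mathbf m),\qquad\beta=\frac{\delta}{4T},$$

with $\tanh$ applied entrywise.

Since $G$ is symmetric and nonnegative, the Perron–Frobenius theorem gives a nonzero $\mathbf w\ge0$ with $G\mathbf w=\|G\|_2\mathbf w$. As $\beta\|G\|_2>1$, we have $\Phi(s\mathbf w)\ge s\mathbf w$ entrywise for small $s>0$. The map $\Phi$ is continuous, bounded and order preserving, so its iterates from $s\mathbf w$ increase to a fixed point $\mathbf m\ne0$. Thus $\mathbf m$, $0$ and $-\mathbf m$ give three distinct QRE, each a rest point of (QLD).

**Stability Boundary.** For a fixed network and interaction coefficient, $\frac14\delta_S\|G\|_2$ is therefore the exact threshold in the worst case over payoffs. It equals $\frac12\delta_S$ on a ring, $\frac14\delta_S\sqrt{N-1}$ on a star and $\frac14\delta_S(N-1)$ on the fully connected network. This agrees with the ordering of the star and the fully connected network in the simulations of Hussain et al. (2023b).

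## 5 Conclusion

Under sufficient exploration, the existence, uniqueness and global stability of the QRE in a network game all follow from one elementary inequality. The same argument gives an exponential rate and the optimal threshold in terms of $\delta_S$ and the network. Like the original theorem, these results concern continuous time. A natural next question is how large a step size the discrete algorithm tolerates near this threshold.

## Appendix A. Proof of Theorem 3.2

**Preliminaries.** For $a,b\in(0,1]$, since $1/s\ge1$ between $a$ and $b$,

$$a\ln\frac ab-a+b=\int_b^a\frac{a-s}{s}\,ds\ge\frac12(a-b)^2 .$$

Take $a=y_{ki}$ and $b=x_{ki}$, and sum over $k$ and $i$. The linear terms cancel, leaving

$$D(\mathbf y\|\mathbf x)\ge\tfrac12\|\mathbf x-\mathbf y\|_2^2\qquad\text{for all }\mathbf x,\mathbf y\in\Delta^\circ. \tag{3}$$

**Lemma A.1.** *Under the hypothesis of Theorem 3.2, for all $\mathbf x,\mathbf y\in\Delta^\circ$,*

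$$\langle\mathbf x-\mathbf y,\,f(\mathbf x)-f(\mathbf y)\rangle\le-\varepsilon D(\mathbf y\|\mathbf x)\le-\tfrac\varepsilon2\|\mathbf x-\mathbf y\|_2^2 .$$

*Proof.* Let $\mathbf z=\mathbf x-\mathbf y$. By (3),

$$J:=\langle\mathbf z,\ln\mathbf x-\ln\mathbf y\rangle=D(\mathbf x\|\mathbf y)+D(\mathbf y\|\mathbf x)\ge\|\mathbf z\|_2^2. \tag{4}$$

The entries of each $\mathbf z_k$ sum to zero, so $\Pi$ drops out and

$$\langle\mathbf z,f(\mathbf x)-f(\mathbf y)\rangle=\sum_{(k,l)\in\mathcal E}\mathbf z_k^\top A^{kl}\mathbf z_l-\sum_{k,i}T_k\,z_{ki}(\ln x_{ki}-\ln y_{ki}).$$

Every term of the second sum is nonnegative, so that sum is at least $(\min_kT_k)J$. Pairing $(k,l)$ with $(l,k)$, the first sum equals

$$\frac12\sum_{(k,l)\in\mathcal E}\mathbf z_k^\top\big(A^{kl}+(A^{lk})^\top\big)\mathbf z_l\;\le\;\frac{\delta_S}2\sum_{(k,l)\in\mathcal E}\|\mathbf z_k\|_2\|\mathbf z_l\|_2\;\le\;\frac{\delta_S}2\sum_kd_k\|\mathbf z_k\|_2^2, \tag{5}$$

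where the last step uses $2ab\le a^2+b^2$. By (4), this is at most $\frac12\delta_S\|G\|_\infty J$. Subtracting gives $\langle\mathbf z,f(\mathbf x)-f(\mathbf y)\rangle\le-\varepsilon J$. Finally, $J\ge D(\mathbf y\|\mathbf x)\ge\frac12\|\mathbf z\|_2^2$ by (3) and (4). ∎

*Proof of Theorem 3.2.*

**Existence.** Each agent $k$ has an action $j$ with $x_{kj}\ge1/n_k$. For this $j$ and any $i$,

$$f_{ki}(\mathbf x)-f_{kj}(\mathbf x)\ge r_{ki}(\mathbf x)-r_{kj}(\mathbf x)-T_k\ln(n_kx_{ki}).$$

Rewards are bounded on $\Delta$, so $\|f(\mathbf x)\|_2\to\infty$ as $\min_{k,i}x_{ki}\to0$. Hence $\|f\|_2$ attains its minimum at some $\bar{\mathbf x}\in\Delta^\circ$.

Let $\mathbf v=f(\bar{\mathbf x})$. The entries of each $\mathbf v_k$ sum to zero, so $\bar{\mathbf x}+s\mathbf v\in\Delta^\circ$ for small $|s|$. By minimality and Lemma A.1,

$$0=\frac{d}{ds}\Big|_{s=0}\frac12\|f(\bar{\mathbf x}+s\mathbf v)\|_2^2=\lim_{s\to0}\frac{\langle s\mathbf v,\,f(\bar{\mathbf x}+s\mathbf v)-f(\bar{\mathbf x})\rangle}{s^2}\le-\frac\varepsilon2\|\mathbf v\|_2^2 .$$

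So $\mathbf v=0$, and $\bar{\mathbf x}$ is a QRE.

**Uniqueness.** If also $f(\mathbf x)=0$, then Lemma A.1 gives $0\le-\frac\varepsilon2\|\mathbf x-\bar{\mathbf x}\|_2^2$, so $\mathbf x=\bar{\mathbf x}$.

**Convergence.** Equation (1) gives $\sum_i\dot x_{ki}=0$, so (QLD) is a smooth vector field tangent to $\Delta^\circ$. Along a solution, (1), the equation $f(\bar{\mathbf x})=0$ and Lemma A.1 give

$$\frac d{dt}D(\bar{\mathbf x}\|\mathbf x)=-\sum_{k,i}\bar x_{ki}\frac d{dt}\ln x_{ki}=\langle\mathbf x-\bar{\mathbf x},f(\mathbf x)\rangle\le-\varepsilon D(\bar{\mathbf x}\|\mathbf x).$$

Thus $D(\bar{\mathbf x}\|\mathbf x(t))\le e^{-\varepsilon t}D(\bar{\mathbf x}\|\mathbf x(0))$ for as long as the solution exists. All entries of $\bar{\mathbf x}$ are positive, so $D(\bar{\mathbf x}\|\mathbf x)\to\infty$ as $\min_{k,i}x_{ki}\to0$. The solution therefore stays in a compact subset of $\Delta^\circ$ and exists for all $t\ge0$. Now (3) gives (2). ∎

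## Appendix B. Proof of Corollary 3.3

The proof of Theorem 3.2 uses its hypothesis only through Lemma A.1 and the positivity of $\varepsilon$ and the $T_k$. It is therefore enough to prove the lemma with $\varepsilon=\min_kT_k-\frac14\delta_S\|G\|_2$. We keep the notation of its proof.

First, (4) improves to $J\ge2\|\mathbf z\|_2^2$, because for each $k$

$$\langle\mathbf z_k,\ln\mathbf x_k-\ln\mathbf y_k\rangle=\int_0^1\sum_i\frac{z_{ki}^2}{y_{ki}+sz_{ki}}\,ds\ge\|\mathbf z_k\|_1^2\ge2\|\mathbf z_k\|_2^2 .$$

The first inequality is Cauchy–Schwarz, as the denominators sum to one. The second holds because the entries of $\mathbf z_k$ sum to zero, so that $|z_{ki}|\le\frac12\|\mathbf z_k\|_1$ for every $i$.

Second, let $\mathbf a=(\|\mathbf z_k\|_2)_k\in\mathbb R^N$. The middle expression in (5) equals

$$\tfrac12\delta_S\,\mathbf a^\top G\mathbf a\le\tfrac12\delta_S\|G\|_2\|\mathbf z\|_2^2\le\tfrac14\delta_S\|G\|_2\,J .$$

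Subtracting $(\min_kT_k)J$ gives $\langle\mathbf z,f(\mathbf x)-f(\mathbf y)\rangle\le-\varepsilon J$, and the lemma follows as before. ∎
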